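# A note on bootstrap error rates in countable parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton (1993) showed that the nonparametric bootstrap reproduces the exponential rate at which one fixed wrong parameter value beats the true value in likelihood. We determine how far this extends to the chance that *some* wrong value does so, in countable models with a common support. When both rates exist, the bootstrap can err only on the side of optimism. An example shows that every pair of positive rates allowed by this inequality occurs, even when maximum likelihood is strongly consistent and the envelope of the likelihood ratios has all moments of order less than one. A finite first moment forces the rates to agree. With a nuisance parameter, the inequality itself can fail.

## 1 Bootstrap error rates

Let $\{P_\theta:\theta\in\Theta\}$ be a finite or countably infinite family of at least two distinct distributions on the line. Their densities $f_\theta$, taken with respect to a measure $\mu$, are assumed to be positive on the same set. Observations $X_1,X_2,\ldots$ are drawn independently from $P=P_{\theta_0}$. Put $Z_\theta=\log(f_\theta/f_{\theta_0})$, and call a sequence $x_1,\ldots,x_k$ *misleading* if

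$$\sum_{i=1}^k Z_\theta(x_i)>0\qquad\text{for some }\theta\in\Theta .$$

Such a $\theta$ is a *witness*. If ties go to $\theta_0$, the error probability of the maximum likelihood estimator (MLE) is

$$p_n=P(X_1,\ldots,X_n\text{ is misleading}).$$

The bootstrap (Efron, 1979) makes independent draws $Y_1,\ldots,Y_m$ from the empirical measure $P_n$ and reports

$$q_{n,m}=P(Y_1,\ldots,Y_m\text{ is misleading}\mid X_1,\ldots,X_n).$$

Throughout, $m=m_n\le n$ and $m_n\to\infty$, the usual choice being $m_n=n$. We write $q_n=q_{n,m_n}$ and, when the limits exist,

$$\rho=\lim p_n^{1/n},\qquad \rho^*=\lim q_n^{1/m_n}\quad a.s.[P].$$

A smaller rate means faster decay.

For a single alternative $\theta$, Newton (1993, Corollary 1) proves that both rates equal $\inf_{t\ge0}Ee^{tZ_\theta}$, provided this moment generating function (MGF) is finite near the origin. Hence $\rho^*=\rho$ in finite models with such MGFs. He notes that any $m_n\to\infty$ will do, and he applies the result, one wrong value at a time, to countably infinite parameter spaces.

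Later work also finds equal rates. Newton (1996) treats the empirical distribution on a finite sample space. Barbe and Bertail (1995) and Trashorras and Wintenberger (2014) treat general empirical measures, and Li, Rosalsky and Al-Mutairi (2002) treat sample means through Banach space theory. These large deviation principles settle the rate of an event only when its interior and closure have the same rate, which is not assured for an infinite union of half-spaces. Wood (2000) shows how the relative accuracy of the bootstrap breaks down for a mean with no MGF. For $p_n$ itself, Choirat and Seri (2012) give the asymptotics when $\Theta$ is finite, and remark that this restriction seems necessary.

Our main result is an example in which every pairwise comparison is bootstrapped correctly, but the rate of the error probability is wrong by any prescribed amount.

**Theorem 1** *Let $0<r^*<r\le1$. Suppose that $\beta=\limsup(\log n)/m_n$ is either zero, as it is for $m_n=n$, or less than $\log(1/r)$. Then there is a countable model on $(0,1)$, with $P$ uniform, for which*

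$$\rho=r\qquad\text{and}\qquad\rho^*=r^*.$$

*In this model each $Z_\theta$ is bounded, the MLE exists and is strongly consistent at every parameter value, and*

$$E\sup_\theta e^{tZ_\theta(X_1)}<\infty\qquad\text{for all }t<1. \tag{1}$$

*If $m_n=n$ and $r=1$, one can have $p_n\ge n^{-8}$ for all large $n$.*

Thus the bootstrap may report an error probability of about $10^{-100n}$ when the true one is at least $n^{-8}$. The discrepancy cannot go the other way.

**Theorem 2** *In every model as above,*

$$\limsup q_n^{1/m_n}\le\limsup p_n^{1/n}\qquad a.s.[P].$$

No moment or entropy condition is needed. The difficulty is that a resample can repeat one observation $n/\log n$ times at only exponential cost, while the witness may be chosen from infinitely many to suit the resample.

The proofs are in Section 4. We first show that the hypotheses of the example are sharp, and then turn to nuisance parameters.

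## 2 Envelopes and resample sizes

Theorem 1 stops short of $t=1$ in (1), and it excludes very small resamples. Neither restriction can be removed.

**Theorem 3** *(a) If $\int\sup_\theta f_\theta\,d\mu<\infty$, that is, if the expectation in (1) is finite at $t=1$, then $\rho$ and $\rho^*$ exist and are equal.*

*(b) If $\rho$ exists and $\liminf(\log n)/m_n>\log(1/\rho)$, then $\rho^*$ exists and equals $\rho$.*

The integral in (a) is the one used by Shtarkov (1987) in universal coding. Part (a) does not reduce to pairwise comparisons. For instance, let $P$ be uniform and let the alternatives be all dyadic step densities with values $1/2$ and $3/2$. Every alternative has the same pairwise rate, which is less than one, and yet $p_n=1$.

For $0<u\le1/2$, let $b_u$ be the density equal to $(1-u)/u$ on $(0,u)$ and to $u/(1-u)$ on $[u,1)$. Its pairwise rate against the uniform density is

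$$\inf_{t\ge0}\int b_u^t=\int\sqrt{b_u}=2\sqrt{u(1-u)}. \tag{2}$$

So two-point models give every pair $\rho=\rho^*\in(0,1)$. Taking all rational $u\in(1/4,1/2]$ gives $\rho=\rho^*=1$. Both rates are always positive, by Lemma 1 below. We therefore have:

**Corollary 1** *Suppose that $(\log n)/m_n\to\beta\in[0,\infty]$, and let $0<r\le1$. Among models in which both rates exist and $\rho=r$, the set of values of $\rho^*$ is*

$$\{r\}\ \text{ if } r>e^{-\beta},\qquad\qquad (0,r]\ \text{ if } r<e^{-\beta}\text{ or }\beta=0 .$$

*In particular, for $m_n=n$ the possible pairs are exactly those with $0<\rho^*\le\rho\le1$.*

We leave open the boundary case $r=e^{-\beta}<1$.

The usual cure for bootstrap failure is to take $m_n=o(n)$ (Bickel, Götze and van Zwet, 1997). Here $m_n$ must come down to the order of $\log n$. The condition $r>e^{-\beta}$ says, on the logarithmic scale, that $p_m$ exceeds $1/n$. So the bootstrap is guaranteed to find the rate when errors could have been counted directly on disjoint blocks of the data. Once past that threshold, only the one-sided bound remains.

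## 3 An application

In the phylogenetic bootstrap of Felsenstein (1985), the discrete parameter is a tree topology, and the likelihood is first maximized over a nuisance parameter. For nucleotide data on a fixed set of species the sample space is finite, and Newton (1996) applies. We ask whether finiteness of the set of topologies would be enough by itself.

Divide a countable model into two classes, or topologies, and regard the index within a class as a nuisance parameter. Let $\tilde p_n$ be the chance that the class not containing $P$ has the larger maximized likelihood. Let $\tilde q_n$ be its bootstrap estimate, with $m_n=n$.

If $P$ forms a class by itself, Theorem 1 shows that $\tilde q_n$ can be far too small. If the true class has a nuisance parameter too, the protection of Theorem 2 is lost.

**Theorem 4** *For each $0<\epsilon<1$ there is a countable model with two topologies in which*

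$$\tilde p_n\le\epsilon^n\ \text{ for all }n,\qquad\text{but}\qquad \tilde q_n^{1/n}\to1\quad a.s.[P].$$

*In this model each $Z_\theta$ is bounded, and the MLE exists and is strongly consistent at every parameter value.*

Like Bahadur's (1958) example of an inconsistent MLE, our models are built for the purpose; they are not models of evolution. They show that a justification of the bootstrap for topologies must use more than discreteness, consistency and finite pairwise MGFs.

## 4 Proofs

We write $P_n\phi$ for $\int\phi\,dP_n$ and $|I|$ for the length of an interval $I$. The following lemma is standard.

**Lemma 1** *Let $V_1,V_2,\ldots$ be independent and identically distributed in $[-\infty,\infty)$, with $P(V_1>0)>0$. Put $\kappa=\inf_{t\ge0}E[e^{tV_1};V_1>-\infty]$. Then $P(V_1+\cdots+V_k>0)^{1/k}\to\kappa>0$. Almost surely, the conditional chance that $m$ draws from $V_1,\ldots,V_n$ have a positive sum is at least $(\kappa-o(1))^m$.*

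The first assertion is the Cramér–Chernoff theorem on the line, applied conditionally on all terms being finite. That theorem needs no moment assumption (Dembo and Zeitouni, 1998, Section 2.2.1). For the second, the strong law for bounded U-statistics shows that, for fixed $j$, the chance that $j$ draws have a positive sum tends to $P(V_1+\cdots+V_j>0)$. Split the $m$ draws into blocks with lengths in $[k,2k)$, require each block to have a positive sum, and let $k$ be large.

For uniform data we also use two consequences of the Borel–Cantelli lemma and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. For each $\delta>0$, almost surely for all large $n$,

$$n^{-1-\delta}<\min_{i\le n}X_i<n^{-1/2},\qquad P_n(I)\le|I|+n^{-2/5}\ \text{ for all intervals } I. \tag{3}$$

### 4.1 Proof of Theorem 1

The idea is that one very small observation lets an alternative fit a limited number of the others. A new sample can contain an observation small enough to cover all the rest. A resample cannot go below the minimum of the data.

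**The model.** Choose $\delta\in(0,1/2]$ with $(1+\delta)\beta\le(1-\delta)\log(1/r)$. Put

$$N_k=\max\{n:(1-\delta)m_n\le k\},\qquad a_k=k^{-6}\min\left(r^k,\,N_k^{-1-\delta}\right).$$

Then $k\le N_k<\infty$ and $\limsup k^{-1}\log N_k\le\beta/(1-\delta)$. So $a_k$ decreases and $a_k^{1/k}\to r$.

Choose $\gamma>0$ with $4(4\sqrt\gamma)^\delta\le r^*$, which implies $4\sqrt\gamma\le r^*/4$. Choose an integer $k_0\ge1/\sqrt\gamma$.

For each *level* $k\ge k_0$, divide $[a_k,1)$ into $k^2$ equal cells. For each union $S$ of $k$ of these cells, define a density

$$f_{k,S}=\begin{cases}\text{constant}&\text{on }(0,a_k),\\ r(1-1/k)&\text{on }S,\\ \gamma&\text{elsewhere.}\end{cases}$$

The mass outside $(0,a_k)$ is at most $1/k+\gamma<1/2$, so the constant lies between $1/(2a_k)$ and $1/a_k$. The model consists of the uniform density, all the $f_{k,S}$, and the $b_u$ for which (2) equals $r^*$.

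These densities are distinct, and each is bounded away from $0$ and $\infty$. Since $\gamma\le f_{k,S}(x)\le1/x$, (1) holds. Let $w(x)=x^{-1/2}1\{x<a_{k_0}\}$, so that $\int w\le2k_0^{-3}<\sqrt\gamma$. Then

$$\sqrt{f_{k,S}}\le\phi_S:=\sqrt\gamma+1_S+w,\qquad\int\phi_S\le3\sqrt\gamma<r^*. \tag{4}$$

**The true rate.** Suppose that $n\ge k_0$ and $X_1<a_n$. At level $n$, choose $S$ to contain all observations in $[a_n,1)$. The likelihood of $f_{n,S}$ is at least

$$(2a_n)^{-1}r^{n-1}(1-1/n)^{n-1}\ge n^6/(2e)>1 .$$

Hence $p_n\ge a_n$. When $m_n=n$ and $r=1$, the choice $\delta=1/2$ gives $a_n=n^{-6}(2n)^{-3/2}\ge n^{-8}$ for $n\ge8$.

For the upper bound, fix $k_1\ge k_0$ and $0<t<1$. All densities of level at least $k_1$ lie below the function $H$ equal to $1/x$ on $(0,a_{k_1})$ and to $r$ elsewhere. The other alternatives are finite in number, say $M$. By Markov's inequality, (2) and (4),

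$$p_n\le\Big(\int H^t\Big)^n+M(r^*)^n\le\Big(r^t+\frac{a_{k_1}^{1-t}}{1-t}\Big)^n+M(r^*)^n .$$

Take $n$th roots and let $n\to\infty$, then $k_1\to\infty$, then $t\to1$. This gives $\rho=r$.

**The bootstrap rate.** Call level $k$ *active* if $a_k>\min_{i\le n}X_i$. A density of inactive level is less than $1$ at every data point, so it is not a witness for any resample.

Let $n$ be large. By (3), an active level has $a_k>n^{-1-\delta}$. This forces $N_k<n$ and $k^6<n^{3/2}$, so

$$k<(1-\delta)m\qquad\text{and}\qquad k<n^{1/4}.$$

If $S'$ is a union of at most $k$ cells of an active level $k$, then (3) gives $P_n(S')\le1/k+kn^{-2/5}\le2\sqrt\gamma$. The strong law gives $P_nw\le\sqrt\gamma$. Therefore, for all such $S'$ at once,

$$P_n\phi_{S'}\le4\sqrt\gamma. \tag{5}$$

For a level $k$ and a set $J\subset\{1,\ldots,m\}$, let $S_J$ be the union of the cells that contain some $Y_i$ with $i\in J$. Suppose that $f_{k,S}$ is a witness for the resample. Form $J$ by picking one draw from each occupied cell of $S$. Then $J$ has at most $k$ elements, the picked draws have density less than $1$, and every draw in $S$ lies in $S_J$. Hence

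$$\prod_{i\notin J}\phi_{S_J}(Y_i)>1 .$$

For fixed $k$ and $J$, condition on the draws indexed by $J$. At least $\delta m$ draws remain, so by (5) and Markov's inequality this event has chance at most $(4\sqrt\gamma)^{\delta m}$. There are at most $m2^m\le4^m$ pairs $(k,J)$. Adding the contribution of $b_u$,

$$q_n\le4^m(4\sqrt\gamma)^{\delta m}+\big(P_n\sqrt{b_u}\big)^m\le(r^*)^m+(r^*+o(1))^m .$$

Lemma 1 applied to $\log b_u(X_i)$ gives the matching lower bound. Thus $\rho^*=r^*$.

**Consistency.** Only finitely many levels are active, so the MLE exists. Under $P$, every alternative $f$ of active level eventually has $P_n\sqrt f<1$ by (5), and so does $b_u$. Their likelihoods are then less than $1$, by the arithmetic–geometric mean inequality.

Under any other $P_\theta$ we have $E_\theta\log f_\theta>0$. Since $f_\theta$ is bounded, $E_\theta\log H<E_\theta\log f_\theta$ for large $k_1$. The strong law then eliminates all levels from $k_1$ on together, and the finitely many other competitors one at a time. ∎

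### 4.2 Proof of Theorem 2

We may assume that $\limsup p_k^{1/k}<1$. Fix $\lambda$ strictly between this number and $1$. Identify a resample with a word in the letters $1,\ldots,n$.

Let $U_{n,k}$ be the proportion of misleading words among the words of length $k$ with distinct letters. This is a U-statistic with mean $p_k$, and so a reversed martingale in $n$. By Doob's inequality,

$$P\Big(\sup_{n\ge k}U_{n,k}>\lambda^k\Big)\le p_k\lambda^{-k},$$

which is summable in $k$. Almost surely, then, there is a finite $C\ge1$ such that, for all $n$ and $k$,

$$\#\{\text{misleading words of length }k\text{ with distinct letters}\}\le C(\lambda n)^k. \tag{6}$$

The rest of the proof is deterministic. For each misleading word fix a witness $\theta$, and give letter $i$ the *score* $Z_\theta(X_i)$. Let $a$ be a letter of the word with the highest score, and call that score $z$. Note that $z>0$.

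**Short words.** Let $k\le n^{1/4}$. A position in a word is a *repeat* if its letter occurs earlier. Consider the words of length $k$ with exactly $R$ repeats. There are at most $k^{2R}$ patterns specifying the repeats and the positions they copy, so there are at most $k^{2R}n^{k-R}$ such words. This is at most $(\lambda n)^k$ when

$$R\ge R_0:=\frac{2k\log(1/\lambda)}{\log n}.$$

For smaller $R$, we break a misleading word into at most $R+1$ misleading words without repeats. Delete the repeats and the first occurrence of $a$. The remaining word has $k-R-1$ distinct letters, none equal to $a$, and total score $\Sigma>-(R+1)z$.

If $\Sigma>-z$, keep it as one piece. Otherwise rotate it to start just after a minimum of its partial sums, as in the cycle lemma (Spitzer, 1956). All partial sums are now at least $\Sigma$. Read from left to right, and mark a letter whenever it brings the score accumulated since the previous mark, or since the start, to $-z$ or below. The partial sum at the $j$th mark is at most $-jz$, so the number $c$ of marks is at most $R$.

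In both cases, removing the marked letters leaves $c+1$ pieces, possibly empty, each with score greater than $-z$. Put $a$ in front of each piece. This gives $c+1$ misleading words, each with distinct letters, of total length $k-R$.

The original word can be recovered from:

- the pattern of repeats (at most $k^{2R}$ choices);
- the first position of $a$ and the rotation (at most $k^2$);
- the positions of the marks (at most $k^R$);
- the marked letters (at most $n^R$);
- the $c+1$ misleading words, whose lengths are now determined (at most $C^{R+1}(\lambda n)^{k-R}$, by (6)).

The product of these bounds is $Ck^2(Ck^3/\lambda)^R(\lambda n)^k$. Summing over $R$ and dividing by $n^k$,

$$q_{n,k}\le Ck^3\,(Ck^3/\lambda)^{R_0}\,\lambda^k .$$

It follows that

$$q_{n,k}^{1/k}\le\lambda+o(1)\qquad\text{whenever }k\to\infty\text{ and }\log k=o(\log n). \tag{7}$$

**Long words.** Let $\ell=\lceil\log^2n\rceil$. The case $m\le\ell^3$ is covered by (7), so suppose that $\ell^3<m\le n$. We reduce to words of length $\ell^2$ by a shifting argument like the linear grouping of Fernandez de la Vega and Lueker (1981).

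Put $d=\lceil m/\ell^2\rceil$. Pad a misleading word of length $m$ with copies of $a$ to length $d\ell^2$. Cut it into $d\ell$ blocks of length $\ell$, and number the blocks so that their scores satisfy $s_1\ge\cdots\ge s_{d\ell}$. For $1\le j\le d$, let group $j$ consist of blocks $j,j+d,\ldots,j+(\ell-1)d$. Group 1 has the largest total, which is therefore positive.

In each group replace the last block by $\ell$ copies of $a$. Group $j$ now has score

$$\ell z+\sum_{i=0}^{\ell-2}s_{j+id}\ \ge\ s_1+\sum_{i=1}^{\ell-1}s_{1+id}\ >\ 0 .$$

So we have $d$ misleading words of length $\ell^2$. Together with the $d\ell$ discarded letters and the order of the blocks, they determine the original word. Hence

$$n^mq_{n,m}\le(d\ell)!\;n^{d\ell}\,\big(n^{\ell^2}q_{n,\ell^2}\big)^d .$$

Since $d\ell\le2m/\ell\le n$ and $0\le d\ell^2-m\le m/\ell$, we obtain

$$q_{n,m}^{1/m}\le n^{5/\ell}\,q_{n,\ell^2}^{1/\ell^2}.$$

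Here $n^{5/\ell}\to1$, and (7) applies to the other factor. Thus $\limsup q_n^{1/m}\le\lambda$. Finally let $\lambda$ decrease to $\limsup p_k^{1/k}$ along a sequence. ∎

### 4.3 Proof of Theorem 3

**Part (b).** The hypothesis gives $m=O(\log n)$, and $p_m\ge n^{-1+\delta}$ for some $\delta>0$ and all large $n$. A U-statistic of order $m$ obeys the Chernoff bound for a mean of $\lfloor n/m\rfloor$ independent copies of its kernel (Hoeffding, 1963, Section 5). So

$$P(U_{n,m}\le p_m/2)\le\exp(-\lfloor n/m\rfloor p_m/8),$$

which is summable. Almost surely, for large $n$, $q_n\ge(1-m^2/n)U_{n,m}\ge p_m/4$. Theorem 2 gives the upper bound.

**Part (a).** Write $\limsup p_n^{1/n}=e^{-\tau}$, where $\tau<\infty$ by Lemma 1. By Theorem 2 it is enough to show that the lower limits of $p_n^{1/n}$ and $q_n^{1/m}$ are at least $e^{-\tau}$.

Let $\Delta$ be the infimum over $\theta\ne\theta_0$ of the total variation distance $1-\int\min(f_\theta,f_{\theta_0})\,d\mu$. We have $Ee^{tZ_\theta}\ge\int\min(f_\theta,f_{\theta_0})\,d\mu$ for $0\le t\le1$, and $Ee^{tZ_\theta}\ge1$ for $t\ge1$. If $\Delta=0$, Lemma 1 therefore gives $\rho=\rho^*=1$. Assume that $\Delta>0$.

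Write $K$ for relative entropy. For $T,c>0$, let $E_j=E_j(T,c)$ be the event that some $\theta$ satisfies

$$\max_{i\le j}|Z_\theta(X_i)|\le T\qquad\text{and}\qquad\sum_{i\le j}Z_\theta(X_i)\ge cj .$$

The following two steps complete the proof.

**Step 1.** *For each $0<\epsilon<1$ there are $T$ and $c$ such that $P(E_j)\ge e^{-(\tau+5\epsilon)j}$ for infinitely many $j$.*

We remove the extreme observations and recover their contribution by sampling further from the witness. Put $G=\sup_\theta e^{Z_\theta}\ge1$ and $\Gamma=EG<\infty$. Fix $A>\tau+\log\Gamma$ and $B=\lceil(A+2)/\Delta^2\rceil$. We shall take $T$ large, which makes

$$\alpha=2A/T\qquad\text{and}\qquad\eta=e^{-T}+E[G;G>e^T]$$

as small as we please.

Outside an event of probability at most $(\Gamma e^{-A})^n$, we have $\sum_{i\le n}\log G(X_i)\le An$. A witness then has $\sum|Z_\theta(X_i)|\le2An$, so at most $\alpha n$ indices have $|Z_\theta(X_i)|>T$.

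Let $D_h$ be the infimum of $\max(0,-\sum_{i\le h}Z_\theta(X_i))$ over those $\theta\ne\theta_0$ with $\max_{i\le h}|Z_\theta(X_i)|\le T$. Set $D_h=\infty$ if there are none. If the exceptional indices are $h+1,\ldots,n$, then $D_h\le\sum_{h<i\le n}\log G(X_i)\le An$. By symmetry, and Markov's inequality given $X_1,\ldots,X_h$,

$$p_n\le(\Gamma e^{-A})^n+\sum_{(1-\alpha)n\le h\le n}\binom nh\Gamma^{n-h}\,E[e^{-D_h};D_h\le An].$$

For small $\alpha$ the coefficients sum to at most $e^{\epsilon n/2}$. So for infinitely many $n$ there is an $h\in[(1-\alpha)n,n]$ with

$$E[e^{-D_h};D_h\le An]\ge e^{-(\tau+\epsilon)n}. \tag{8}$$

Condition on $X_1,\ldots,X_h$ with $D_h\le An$. In a fixed enumeration of $\Theta$, take the first $\theta$ that is admitted in the definition of $D_h$ and has sum at least $-D_h-1$. Let $\pi=P_\theta(|Z_\theta|\le T)\ge1-\eta$, and let $\tilde P$ be $P_\theta$ conditioned on this event. By Pinsker's inequality, for small $\eta$,

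$$\int Z_\theta\,d\tilde P=K(\tilde P|P)+\log\pi\ge2(\Delta-\eta)^2+\log(1-\eta)\ge\Delta^2 .$$

Let $\sigma$ be the first $i$ with $Z_\theta(X_{h+1})+\cdots+Z_\theta(X_{h+i})\ge D_h+1+\epsilon n$. If the new observations came from $\tilde P$, Chebyshev's inequality would give $\sigma\le Bn$ with probability at least $1/2$, for large $n$ and uniformly in $\theta$. The overshoot at $\sigma$ is at most $T$, and $dP/d\tilde P=\pi e^{-Z_\theta}$ on $\{|Z_\theta|\le T\}$. So under $P$, the chance that $\sigma\le Bn$ and that all $\sigma$ new terms lie in $[-T,T]$ is at least

$$\tfrac12(1-\eta)^{Bn}\,e^{-D_h-1-\epsilon n-T}.$$

On this event $E_{h+\sigma}$ occurs, with $c=\epsilon/(B+1)$. Take $\eta$ so small that $(1-\eta)^B\ge e^{-\epsilon}$, and use (8). For large $n$, one of the $Bn$ values $j\in(h,h+Bn]$ has $P(E_j)\ge e^{-(\tau+4\epsilon)n}$. Since $j>(1-\alpha)n$, Step 1 follows when $\alpha$ is small.

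**Step 2.** *If $P(E_j)\ge e^{-sj}$ for infinitely many $j$, then both lower limits are at least $e^{-s}$.*

Condition on such an $E_j$, and take the first $\theta$ for which it holds. Label $X_i$ by $V_i$, the value $Z_\theta(X_i)$ rounded down to a multiple of $c/2$. The pairs $(X_i,V_i)$ are exchangeable. The labels lie in a fixed finite set, and their average is at least $c/2$.

The conditional law of $X_1,\ldots,X_j$ has relative entropy at most $sj$ with respect to $P^j$. By superadditivity, as in Csiszár (1984), the law of the first $h$ observations has relative entropy at most $sj/\lfloor j/h\rfloor$. So for each $h$ the densities of the first $h$ pairs, with respect to $P^h$ times counting measure, are uniformly integrable.

By the Dunford–Pettis theorem and a diagonal argument, these laws converge setwise along a subsequence of $j$, for every $h$. The limits define an infinite exchangeable sequence $(X_i',V_i')$ with three properties:

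1. Almost surely, for each $h$, some $\theta$ has $Z_\theta(X_i')\ge V_i'$ for all $i\le h$.
2. $P(h^{-1}\sum_{i\le h}V_i'<c/4)=O(1/h)$, by Chebyshev's inequality for sampling without replacement.
3. The law of $X_1',\ldots,X_h'$ has relative entropy at most $sh$, by lower semicontinuity.

By de Finetti's theorem, the pairs are independent draws from a random law $\Pi$. Let $Q$ be its first marginal, and let $Q_i$ be the conditional law of $X_{i+1}'$ given $X_1',\ldots,X_i'$. Property 3 and the chain rule give $\sum_{0\le i<h}EK(Q_i|P)\le sh$. Since $Q_i\to Q$ weakly almost surely, lower semicontinuity and Fatou's lemma give $EK(Q|P)\le s$. We can therefore fix one value of $\Pi$ such that $K(Q|P)\le s$, the mean label is at least $c/4$, and independent draws from $\Pi$ have property 1.

Now return to the unconditioned data, and put $g=dQ/dP$. Using auxiliary randomness, give each $X_i$ a label $V_i$. If $g(X_i)>0$, draw it from the conditional law under $\Pi$ given $X_i$. Otherwise put $V_i=-\infty$. On the set where the label is finite, the law of a pair is $g^{-1}\Pi$, which is absolutely continuous with respect to $\Pi$.

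By property 1, almost surely for each $n$ a single $\theta$ has $Z_\theta(X_i)\ge V_i$ for all $i\le n$. So a sample or resample is misleading whenever its labels have a positive sum. For $t\ge0$, Jensen's inequality gives

$$E[e^{tV_1};V_1>-\infty]=\int\frac{e^{tv}}{g(x)}\,d\Pi(x,v)\ge\exp\Big(t\int v\,d\Pi-K(Q|P)\Big)\ge e^{-s}.$$

Lemma 1 now gives both lower limits. The conclusion does not involve the auxiliary randomness, so it holds for almost every data sequence. ∎

### 4.4 Proof of Theorem 4

**The model.** Let $P$ be uniform on $(0,1)$. Put $\gamma=\epsilon^2/16$, and choose $k_0\ge8$ with $2^{-k_0^2}\le\gamma$. For each level $k\ge k_0$, cut $[2^{-k-1},2^{-k})$ into intervals $I$ of length $2^{-k^2}$. The wrong topology consists of the densities

$$f_I=\gamma+(1-\gamma)1_I/|I| .$$

The true topology consists of the uniform density and further densities $g_{I,S}$. Here $I$ has level $k$, and $S$ is a union of $k^3$ of the $k^4$ equal cells of $(0,1)$. The density $g_{I,S}$ equals $2\gamma$ on $S\setminus I$, equals $\gamma/2$ outside $S\cup I$, and is constant on $I$. Its mass outside $I$ is at most $3\gamma/4<\gamma(1-|I|)$. Hence

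$$f_I<g_{I,S}\le2f_I\ \text{ on }S\cup I,\qquad g_{I,S}=f_I/2\ \text{ elsewhere.} \tag{9}$$

All but finitely many of the densities are at most $2\gamma<1$ at every data point, so the MLE exists. The densities of level at least $k_1$ lie below the function equal to $2^{k^2}$ on $[2^{-k-1},2^{-k})$ for $k\ge k_1$, and to $2\gamma$ elsewhere. Under any member of the model, the logarithm of this function has negative mean when $k_1$ is large. Strong consistency follows as in Section 4.1.

**The true error.** If $I$ has level $k$ and $k^3\ge n$, then some $S$ contains all the data, and $g_{I,S}$ beats $f_I$ by (9). So an error requires some $f_I$ of level less than $n^{1/3}$ to beat the uniform density. There are at most $2^{n^{2/3}}$ of these, and each has $\int\sqrt{f_I}\le2\sqrt\gamma=\epsilon/2$. Thus $\tilde p_n\le2^{n^{2/3}}(\epsilon/2)^n\le\epsilon^n$.

**The bootstrap error.** Let $I$ be the interval containing the sample minimum. By (3), its level $k_n$ is of exact order $\log n$. Fix $k_1\ge k_0$, and put $j=\lceil n/\log^{3/2}n\rceil$. Let $F$ be the event that the first $j$ draws equal the minimum and the other draws are at least $2^{-k_1}$. Since $j\log n=o(n)$, the bootstrap probability of $F$ is $(1-2^{-k_1}+o(1))^n$.

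On $F$ the loglikelihood of $f_I$ is at least $j(k_n^2-1)\log2+n\log\gamma$, which grows faster than any multiple of $n$. The uniform density and all $g_{I',S}$ with $I'\ne I$ are at most $2^{k_1^2}$ at every draw. So $f_I$ beats them all for large $n$.

By (9), $f_I$ also beats $g_{I,S}$ if fewer than $n/2-j$ of the last $n-j$ draws fall in $S$. Given $F$, those draws are independent, with law $P_n$ conditioned on $[2^{-k_1},1)$. By (3), this law gives each $S$ of level $k_n$ mass at most $2(1/k_n+k_n^3n^{-2/5})=o(1)$. By the DKW inequality, with conditional probability tending to one, the frequency of every interval among those draws is within $n^{-2/5}$ of its mass. Then every such $S$ contains only $o(n)$ of them, and the wrong topology wins.

Hence $\liminf\tilde q_n^{1/n}\ge1-2^{-k_1}$ almost surely, for every $k_1$. ∎
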